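\documentclass[11pt,a4paper]{article}
\usepackage[left=3.2cm,right=3.2cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\begin{center}
\Large\textbf{Fully efficient designs for two-level models with interactions under many linear restrictions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $K$ two-level factors with all interactions of up to $d$ factors, when the settings $\bm{x}\in\{-1,+1\}^K$ are subject to any number of restrictions $|\bm{a}_j^\top\bm{x}|\le h$ with coefficients in $[-1,1]$. We prove that a design with exactly the information matrix of the full factorial exists as soon as $h\ge C\sqrt{K\log(2+\Delta)}$. Here $\Delta K$ is the largest eigenvalue of $\sum_j\bm{a}_j\bm{a}_j^\top$, and $C$ depends only on $d$. For fixed $d\ge2$ this order cannot be improved in general. In particular, $K$ orthogonal restrictions need margins of order $\sqrt K$ only, as does a single bound on the number of high levels. The designs can be realized as orthogonal arrays with polynomially many, possibly repeated, runs. The main step shows that every central section of a cube, whose side length depends only on $t$, carries a distribution with standard normal moments up to order $t$.
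\end{abstract}

\section{Introduction}
When test items are generated from $K$ rules, each of which may be active or not, only some of the $2^K$ possible items are usable. An item should be of moderate difficulty. It may also have to be moderate in its demands on several separate abilities, in its length, or in the number of rules taken from each of many overlapping groups. Every such requirement bounds a linear score of the setting, and together they may exclude almost the entire factorial. We ask when this can be tolerated without any loss of information.

For one restriction, on the total number of active rules, the question was answered by \citet*{FHS} for main effects and by \citet{FS} for two-factor interactions and symmetric bounds. In the latter case a fully efficient design exists if and only if the sum of the coded levels is allowed to reach $\pm\sqrt{3K-2}$ for even $K$, or $\pm\sqrt{3K}$ for odd $K$. For interactions of up to $d$ factors a margin of $10\sqrt{dK}$ is sufficient \citep{BHLV}; see \citet{Tie} and \citet{Baz} for the related one-sided problem. All these results use permutation invariance to reduce the problem to moments of one variable. This reduction is not available for general systems of restrictions.

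For $m$ restrictions with bounded coefficients, the best general bound we know comes from the fact that a region containing almost all settings supports a fully efficient design \citep[cf.][]{AH}. With Hoeffding's inequality this gives margins of order $\sqrt{K(d+\log m)}$. On the other hand, \citet{Spe} showed that for $m=K$ margins of order $\sqrt K$ leave at least one admissible setting. Random walk methods produce many such settings \citep{Ban,LM}. Related methods balance covariates in experiments while bounding the covariance matrix of the assignment from above \citep{HSSZ}. Full efficiency, however, requires that all moments up to order $2d$ take prescribed values exactly.

We show that, for every fixed $d$, full efficiency is attainable at Spencer's scale whenever the coefficient matrix has spectral norm of order $\sqrt K$. More generally, the number of restrictions under the logarithm can be replaced by an eigenvalue which measures their correlation, and for $d\geq 2$ the resulting bound has the right order in the worst case. The result applies in a range where a randomly chosen setting violates, on average, a fixed proportion of the restrictions. It is an existence result, and its constants are not made explicit.

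Section~\ref{sec:model} introduces the model. Section~\ref{sec:structure} states the condition on the restrictions and gives lower bounds. The corresponding problem for quantitative factors is solved in Section~\ref{sec:continuous}, and optimal two-level designs are obtained in Section~\ref{sec:optimal}. Section~\ref{sec:discussion} comments on limitations. The proofs are collected in the appendix.

\section{Model Description, Information and Strength}
\label{sec:model}
For $\bm{x}\in\{-1,+1\}^K$ and $U\subseteq\{1,\ldots,K\}$ let $x_U=\prod_{k\in U}x_k$. The observations are uncorrelated and homoscedastic with mean $\bm{f}(\bm{x})^\top\bm{\beta}$, where
\[
\bm{f}(\bm{x})=(x_U)_{|U|\le d}\,.
\]
With $p_t=\sum_{i=0}^t\binom Ki$ there are $p_d$ parameters. The model of \citet{FS} is the case $d=2$.

An approximate design $\xi$ is a probability distribution on the design region, and its information matrix is
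\[
\mathbf{M}(\xi)=\sum_{\bm{x}}\xi(\bm{x})\bm{f}(\bm{x})\bm{f}(\bm{x})^\top .
\]
The trace of this matrix is always $p_d$. Hence a design with $\mathbf{M}(\xi)=\I$, such as the full factorial, is $D$-, $A$- and $E$-optimal. We call such a design \emph{fully efficient}. A design has \emph{strength} $t$ if $\sum_{\bm{x}}\xi(\bm{x})x_U=0$ for $1\le|U|\le t$, that is, if any $t$ factors are independent and balanced. Full efficiency is the same as strength $2d$. An exact design of strength $t$ is an orthogonal array, in which we allow repeated rows.

The design regions considered are
\begin{equation}\label{eq:region}
\mathcal{X}=\{\bm{x}\in\{-1,+1\}^K;\ |\bm{a}_j^\top\bm{x}|\le h_j,\ j=1,\ldots,m\}\,.
\end{equation}
Throughout, the restrictions are scaled such that all coefficients satisfy $|a_{jk}|\le1$. If $\bm{a}_j$ is the indicator of a group of $K_j$ rules, then the number of active rules in this group is confined to $(K_j\pm h_j)/2$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the Loewner ordering.

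\section{General Structure of the Restrictions}
\label{sec:structure}
Each margin has to be at least as large as the standard deviation of its score under the full factorial. Strongly correlated restrictions can force much wider margins.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item If $\mathcal{X}$ supports a design of strength $2$, then $h_j\ge|\bm{a}_j|$ for all $j$.
\item Divide $K=rn$ factors into $r$ blocks of size $n$. Let the $\bm{a}_j$ be the $2^r$ vectors with entries $\pm1$ which are constant on the blocks, and let $h_j=h$. Then the largest eigenvalue of $\sum_j\bm{a}_j\bm{a}_j^\top$ is $(2^r/r)K$, and $\mathcal{X}$ supports a design of strength $4$ only if $h\ge\sqrt{rK/3}$.
\end{enumerate}
\end{lemma}

For even $n$ this example admits settings in which all scores vanish. Nevertheless, with $n\approx2^r/r$, full efficiency needs margins of order $\sqrt{K\log K}$ for about $K$ restrictions. Thus Spencer's theorem cannot carry over to designs without an additional assumption.

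The assumption is best stated for standardized restrictions. We say that vectors $\bm{b}_1,\ldots,\bm{b}_m$ and levels $\lambda_1,\ldots,\lambda_m$ satisfy the \emph{spectral condition} if
\begin{equation}\label{eq:spectral}
|\bm{b}_j|\le1,\quad\lambda_j\ge1\quad(j=1,\ldots,m)
\qquad\text{and}\qquad
\sum_{j=1}^m e^{-\lambda_j^2}\,\bm{b}_j\bm{b}_j^\top\preceq\I\,.
\end{equation}
The weight $e^{-\lambda_j^2}$ plays the role of a probability of violation. For unit vectors a union bound requires the trace of the matrix in \eqref{eq:spectral} to be small. Here only its largest eigenvalue is restricted.

\section{Continuous Case}
\label{sec:continuous}
We first let the settings vary in $\R^n$ and replace the full factorial by the standard normal distribution.

\begin{theorem}\label{thm:gauss}
For every $t$ there is a constant $C_t\geq1$ with the following property. If $\bm{b}_1,\ldots,\bm{b}_m\in\R^n$ and $\lambda_1,\ldots,\lambda_m$ satisfy \eqref{eq:spectral}, then the polytope
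\[
\{\bm{z}\in[-C_t,C_t]^n;\ |\bm{b}_j^\top\bm{z}|\le C_t\lambda_j,\ j=1,\ldots,m\}
\]
carries a probability distribution whose moments of total order at most $t$ are those of $N(\bm{0},\I)$.
\end{theorem}

By Carath\'eodory's theorem the support may be taken finite. For $t=2d$ one obtains a rotatable design of order $d$ in the sense of \citet{BH}. If the $\bm{b}_j^\top$ are the rows of a matrix with orthonormal columns, then \eqref{eq:spectral} holds with $\lambda_j=1$. Hence the section of $[-C_t,C_t]^m$ by any linear subspace carries a distribution which agrees, up to order $t$, with the standard normal distribution on that subspace.

The proof starts from a normal density which is smoothly cut off at the faces of the polytope. Log-concavity allows its covariance matrix to be prescribed freely near $\I$. Averaging a bounded number of copies makes the higher cumulants small in a suitable norm, but not zero. To cancel them we add a bounded number of dependent summands, where earlier summands determine the covariance matrix of a later one.

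These covariance matrices have to stay near $\I$ for every outcome of the earlier summands. For this we use a truncation of tensors which bounds all their matrix unfoldings simultaneously and changes Gaussian tensors only slightly, with constants independent of the dimension (Lemmas~\ref{lem:flow} to~\ref{lem:lift}). The idea of replacing a Gaussian matrix series by a bounded function with the same linear part comes from the dual form of the noncommutative Khintchine inequality \citep{LP,HP,HM}. What is needed in addition here is control of all unfoldings together with Lipschitz continuity.

\section{Optimal Designs}
\label{sec:optimal}
We pass to two-level factors by a random walk from the center of the cube to its vertices, as in \citet{Ban} and \citet{LM}. The steps are supplied by Theorem~\ref{thm:gauss}, so that the walk preserves all relevant moments exactly.

\begin{theorem}\label{thm:main}
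For every $t$ and every $\delta>0$ there is a constant $C=C(t,\delta)$ with the following property. Let $|a_{jk}|\le1$, and let $\sigma_j$ and $\lambda_j$ be numbers such that the vectors $\bm{a}_j/\sigma_j$ and the levels $\lambda_j$ satisfy \eqref{eq:spectral}, and
\begin{equation}\label{eq:size}
\sigma_j\ge\min\{\sqrt K,(mK)^\delta\}\,,\quad j=1,\ldots,m\,.
\end{equation}
If $h_j\ge C\lambda_j\sigma_j$ for all $j$, then the region \eqref{eq:region} supports a design of strength $t$.
\end{theorem}

The choice $\sigma_j=\sqrt K$ satisfies \eqref{eq:size} for any number of restrictions. With $t=2d$ and $\lambda_j^2=\log(e+\Delta)$ it gives the following result.

\begin{corollary}\label{cor:dense}
Let $|a_{jk}|\le1$, and let $\Delta K$ be the largest eigenvalue of $\sum_j\bm{a}_j\bm{a}_j^\top$. There is a constant $C$, depending only on $d$, such that $\mathcal{X}$ supports a fully efficient design whenever
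\[
h_j\ge C\sqrt{K\log(2+\Delta)}\,,\quad j=1,\ldots,m\,.
\]
This design is $D$-, $A$- and $E$-optimal.
\end{corollary}

By Lemma~\ref{lem:lower} the order $\sqrt{K\log(2+\Delta)}$ cannot be improved in general for $d\ge2$.

For illustration let the $\bm{a}_j^\top$ be the rows of any Hadamard matrix of order $K$ whose first row is constant. The first restriction is that of \citet{FS}. Each further row divides the rules into two halves and bounds the difference between the numbers of active rules in them. Here $\Delta=1$. Hence all $K-1$ additional restrictions can be imposed at the price of a constant factor in the margin.

If the restrictions concern smaller groups of rules, the margins can be adapted to their sizes. For indicators $\bm{a}_j$ of groups of sizes $K_j$, with every factor in at most $D$ groups, the Cauchy--Schwarz inequality gives $\sum_j\bm{a}_j\bm{a}_j^\top/K_j\preceq D\,\I$. We may thus take $\sigma_j=\sqrt{K_j}$ and $\lambda_j^2=\log(e+D)$.

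\begin{corollary}\label{cor:groups}
Consider $m$ groups of factors of sizes $K_j\ge(mK)^{2\delta}$, $\delta>0$, such that every factor belongs to at most $D$ groups. Then there is a fully efficient design in which the number of high levels in group $j$ always differs from $K_j/2$ by at most $C\sqrt{K_j\log(2+D)}$, where $C$ depends only on $d$ and $\delta$.
\end{corollary}

Finally, nothing is lost in passing to exact designs.

\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:main}, with a larger constant $C(t,\delta)$, there is an orthogonal array of strength $t$ with $N$ rows, all in $\mathcal{X}$, for every multiple $N$ of $2^t$ with $N\ge3\cdot6^t\,p_t^{5/2}$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}
For a fixed order of interactions, margins of order $\sqrt K$ permit full efficiency for every system of restrictions with bounded coefficients and bounded $\Delta$. No symmetry among the factors is required.

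The results can also be read in terms of randomization. Let the coordinates of $\bm{x}$ be the treatments of $K$ units, and let the $\bm{a}_j$ be covariates with values in $[-1,1]$. Corollary~\ref{cor:dense} then provides a random assignment which always balances all covariates up to $C\sqrt{K\log(2+\Delta)}$, while any $2d$ units are assigned exactly as by independent coin tosses.

Several questions remain. Our constants are far too large for small experiments, and we have not determined their optimal dependence on $d$. Condition \eqref{eq:size} is used only in the passage to the vertices of the cube, and we do not know whether it can be dropped. The run size in Theorem~\ref{thm:exact} has not been optimized. Asymmetric bounds are covered only if they contain symmetric bounds of the required width.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The first assertion follows from $\E(\bm{a}_j^\top\bm{x})^2=|\bm{a}_j|^2$. In the second, $\sum_j\bm{a}_j\bm{a}_j^\top$ is block diagonal with all entries in the blocks equal to $2^r$, which gives the eigenvalue $2^rn$. If $y_i$ is the sum over block $i$, then $\max_j|\bm{a}_j^\top\bm{x}|=\sum_i|y_i|$. Strength $4$ implies $\E y_i^2=n$ and $\E y_i^4\le3n^2$. By H\"older's inequality $\E|y_i|\ge\sqrt{n/3}$, and thus $h\ge r\sqrt{n/3}$.
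\end{proof}

For Theorem~\ref{thm:gauss} we need some notation. We fix $t\ge3$. Until the end of its proof, $C$ and $c$ denote positive constants which depend only on $t$ and may change from line to line. Vectors and tensors are now set in light face, and $G$ is a standard normal vector in $\R^n$.

A tensor $T$ of order $r$ has $r$ indices, each running from $1$ to $n$, and $|T|$ is the Euclidean norm of its entries. For a nonempty proper subset $\alpha$ of $[r]=\{1,\ldots,r\}$ the unfolding $T_\alpha$ is the matrix whose rows are labeled by the indices in $\alpha$ and whose columns are labeled by the others. Its spectral norm is $\|T\|_\alpha$. For $r\ge2$ let
\[
\|T\|=\max_\alpha\|T\|_\alpha\,,\qquad
\B_r=\{T\text{ symmetric of order }r;\ \|T\|\le1\}\,.
\]
The symmetrization $\Sym$ increases neither $|\cdot|$ nor $\|\cdot\|$. Lipschitz constants always refer to $|\cdot|$. A map $\Psi$ from $\B_r$ to tensors of order at least two is called \emph{regular} if it is $C$-Lipschitz and $\|\Psi(T)\|\le C$ for all $T$.

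We write $T[V]$ for the contraction of a tensor $V$ with a specified set of indices of $T$. For a vector this is the first index, so that $T[G]=\sum_iG_iT_i$. For a random tensor let $|\Psi|_2=(\E|\Psi|^2)^{1/2}$. The tensor $\kappa(\Psi_1,\ldots,\Psi_k)$ consists of the joint cumulants of one entry from each $\Psi_i$, and $\kappa_k(Z)=\kappa(Z,\ldots,Z)$.

The first lemma rests on repeated use of the Poincar\'e inequality, a familiar device in higher order concentration \citep[see, e.g.,][]{AW}.

\begin{lemma}\label{lem:cumulant}
Let $\zeta$ be a random vector with a density and finite moments, such that $\Var g(\zeta)\le2\E|\nabla g(\zeta)|^2$ for locally Lipschitz $g$. Let $\Psi_1,\ldots,\Psi_k$, $1\le k\le t$, be tensor-valued $1$-Lipschitz functions of $\zeta$.
\begin{enumerate}
\item[(a)] $|\kappa(\Psi_0,\Psi_1,\ldots,\Psi_k)|\le C|\Psi_0|_2$ for every random tensor $\Psi_0$.
\item[(b)] If $k\ge2$, and $\|\Psi_i\|\le1$ everywhere for those $\Psi_i$ which have order at least two, then $\|\kappa(\Psi_1,\ldots,\Psi_k)\|\le C$.
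\end{enumerate}
\end{lemma}

\begin{proof}
For $A\subseteq[k]$ consider the formal power series
\[
e_A=\exp\Big(\sum_{i\in A}z_i\langle u_i,\Psi_i\rangle\Big)
\]
in the $z_i$. Define the random tensor $W_A$ by letting $\langle\bigotimes_{i\in A}u_i,W_A\rangle$ be the coefficient of $\prod_{i\in A}z_i$ in $e_A/\E e_A$. Then $W_\emptyset=1$, $\E W_A=0$ for $A\ne\emptyset$, and differentiation with respect to $\zeta$ gives $\partial W_A=\sum_{i\in A}\partial\Psi_i\otimes W_{A\setminus\{i\}}$. Hence $|\nabla\langle V,W_A\rangle|\le\sum_{i\in A}|V[W_{A\setminus\{i\}}]|$. By the Poincar\'e inequality and induction on $|A|$ we obtain
\begin{equation}\label{eq:wick}
|V[W_A]|_2\le C|V|
\end{equation}
for nonrandom $V$. Indeed, this follows first for full contractions, and then for partial ones by summing over the remaining indices of $V$.

Differentiating the cumulant generating function in the variable belonging to $\Psi_0$ shows $\kappa(\Psi_0,\ldots,\Psi_k)=\E(\Psi_0\otimes W_{[k]})$. By \eqref{eq:wick} we have $|\E(\psi W_{[k]})|\le C|\psi|_2$ for each entry $\psi$ of $\Psi_0$, which proves (a).

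For (b) fix an unfolding. Let $A$ and $B$ collect those $i$ for which all indices of $\Psi_i$ are row indices or column indices, respectively, and let $H$ collect the others. Neither $A$ nor $B$ is all of $[k]$. The cumulant is therefore given by the coefficient of $z_1\cdots z_k$ in
\[
\log\E\Big(\frac{e_A}{\E e_A}\,\frac{e_B}{\E e_B}\,e_H\Big)\,.
\]
It is thus a fixed linear combination, over the partitions of $[k]$, of tensor products of the factors
\[
\E\Big(W_{A\cap P}\otimes W_{B\cap P}\otimes\bigotimes_{i\in H\cap P}\Psi_i\Big)\,,
\]
where $P$ runs through the blocks. Test such a factor with unit tensors $V$ on its row indices and $V'$ on its column indices. The $\Psi_i$, $i\in H$, act as matrices of norm at most one. The result is hence at most $|V[W_{A\cap P}]|_2\,|V'[W_{B\cap P}]|_2\le C$. Since spectral norms are multiplicative under tensor products, (b) follows.
\end{proof}

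Next we construct distributions with a prescribed covariance matrix. We use three standard facts. Marginals of log-concave functions are log-concave. A density $e^{-v}$ for which $v(z)-z^\top Qz/2$ is convex (possibly infinite), with $Q$ positive definite, satisfies $\Var g\le\E(\nabla g^\top Q^{-1}\nabla g)$ \citep[for both see][]{BL}. If moreover $Q\succeq q\I$, then it is the distribution of $\Phi(G)$ for a Lipschitz map with symmetric derivative $0\preceq\nabla\Phi\preceq q^{-1/2}\I$ \citep{Caf}.

\begin{lemma}\label{lem:base}
Assume \eqref{eq:spectral} and that the $b_j$ span $\R^n$. For $0<\varepsilon\le1/4$ there are a number $\tau$, depending only on $\varepsilon$, and a continuous family of symmetric distributions $\pi_S$, $S\in\B_2$, on
\[
\mathcal{K}=\{z;\ |b_j^\top z|\le\tau\lambda_j+1,\ j=1,\ldots,m\}
\]
with the following properties.
\begin{enumerate}
\item[(a)] $\kappa_2(\pi_S)=\I+S/4$, and $S\mapsto\kappa_k(\pi_S)$ is regular for $2\le k\le t$.
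\item[(b)] $\pi_0$ is the distribution of $\Phi(G)$, where $\Phi$ is $2$-Lipschitz and $\E(\Phi(G)-G)(\Phi(G)-G)^\top\preceq2\varepsilon\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may omit vectors $b_j=0$. Let $\chi_j(y)=(1-(|y|-\tau\lambda_j)_+^3)_+^4$ and $v_j=-\log\chi_j$. For $u=|y|-\tau\lambda_j\in[0,1)$ we have
\[
v_j''(y)=\frac{24u}{1-u^3}+\frac{36u^4}{(1-u^3)^2}\,,
\]
and $v_j''=0$ for smaller $|y|$. Thus $v_j$ is convex, $v_j''$ is nondecreasing in $|y|$, and $(v_j'')^2\chi_j\le60^2$. For $\I/2\preceq Q\preceq2\I$ let $Z$ have a density proportional to $e^{-v}$, where
\[
v(z)=z^\top Qz/2+\sum_jv_j(b_j^\top z)\,,
\]
and denote its covariance matrix by $\Sigma(Q)$. Then $\Sigma(Q)\preceq Q^{-1}$, and $Z$ satisfies the Poincar\'e inequality of Lemma~\ref{lem:cumulant}. In particular $\E(u^\top Z)^4\le C|u|^4$ for all vectors $u$.

Since $Q\succeq b_jb_j^\top/2$, the density of $b_j^\top Z$ is $\chi_j(y)e^{-y^2/4}$ times an even log-concave function. This function is nonincreasing in $|y|$. By Chebyshev's correlation inequality, for $\tau\geq1$,
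\[
\E v_j''(b_j^\top Z)^2\le\frac{\int(v_j'')^2\chi_je^{-y^2/4}\,dy}{\int\chi_je^{-y^2/4}\,dy}\le Ce^{-\tau^2\lambda_j^2/4}\,.
\]
We choose $\tau$ so large that $|v_j''(b_j^\top Z)|_2\le\varepsilon e^{-\lambda_j^2}$ for all $\lambda_j\ge1$. By \eqref{eq:spectral} this yields $\E\nabla^2v(Z)\preceq Q+\varepsilon\I$. The density is twice continuously differentiable on $\R^n$ with compact support, so that integration by parts produces no boundary terms. The Cram\'er--Rao inequality gives $\Sigma(Q)^{-1}\preceq\E\nabla^2v(Z)$, and therefore
\begin{equation}\label{eq:sandwich}
Q\preceq\Sigma(Q)^{-1}\preceq Q+\varepsilon\I\,.
\end{equation}
For $S\in\B_2$ the map $Q\mapsto(\I+S/4)^{-1}+Q-\Sigma(Q)^{-1}$ thus sends $\{\I/2\preceq Q\preceq2\I\}$ into itself. By Brouwer's theorem there is a $Q$ with $\Sigma(Q)=\I+S/4$. Let $\pi_S$ be the corresponding distribution.

Lemma~\ref{lem:cumulant}(b) gives $\|\kappa_k(Z)\|\le C$. The derivative of $\kappa_k(Z)$ with respect to $Q$ in a symmetric direction $B$ is $-\kappa(Z^\top BZ,Z,\ldots,Z)/2$. As $\Var(Z^\top BZ)\le C|B|^2$, Lemma~\ref{lem:cumulant}(a), applied to the centered quadratic form, shows that $\kappa_k(Z)$ is $C$-Lipschitz in $Q$.

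It remains for (a) to see that $Q$ is $C$-Lipschitz in $S$. Let $\psi=\nabla v(Z)^\top BZ-\tr B$. Integration by parts gives $\E\psi=0$, $\E(\psi\,Z^\top BZ)=2\E|BZ|^2\ge c|B|^2$, and
\[
\E\psi^2=|B|^2+\E\big(Z^\top B\,\nabla^2v(Z)\,BZ\big)
\le C|B|^2+C\sum_je^{-\lambda_j^2}|Bb_j|^2\le C|B|^2\,.
\]
Hence $\Var(Z^\top BZ)\ge c|B|^2$. The derivative of $\Sigma$ in direction $B$ has inner product $-\Var(Z^\top BZ)/2$ with $B$. Integration along a segment shows $|\Sigma(Q)-\Sigma(Q')|\ge c|Q-Q'|$. Thus $Q$ is unique and $C$-Lipschitz in $S$.

For $S=0$ we have $Q\succeq(1-\varepsilon)\I$ by \eqref{eq:sandwich}. Let $\Phi$ be Caffarelli's map. The Gaussian Poincar\'e inequality yields $\I\preceq\E(\nabla\Phi)^2\preceq(1-\varepsilon)^{-1/2}\E\nabla\Phi$. The matrix in (b) equals $2\I-2\E\nabla\Phi$, and the assertion follows.
\end{proof}

We turn to the truncation of tensors of order $r$, $2\le r<t$. Let $R_\alpha=2^{r|\alpha|(r-|\alpha|)}$ and
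\[
\mathcal{E}(Y)=\frac14\sum_\alpha R_\alpha^{-2}\tr\big((Y_\alpha Y_\alpha^\top)^2\big)\,,
\]
where $\alpha$ runs through the nonempty proper subsets of $[r]$. This polynomial is convex, even, and invariant under permutations of the $r$ indices. Let $Y^{(\alpha)}$ be the tensor whose $\alpha$-unfolding is $Y_\alpha Y_\alpha^\top Y_\alpha$, and note that $Y^{(\alpha)}=Y^{(\alpha^c)}$. The gradient flow $Y_s=\Pi_s(Y)$ of $\mathcal{E}$ solves
\begin{equation}\label{eq:flow}
\frac{d}{ds}Y_s=-\sum_\alpha R_\alpha^{-2}Y_s^{(\alpha)}\,,\qquad Y_0=Y\,.
\end{equation}
The maps $\Pi_s$, $s\ge0$, are smooth, odd and $1$-Lipschitz, and they preserve symmetry.

\emph{Applying} $Y$ to a tensor $V$ \emph{via} a nonempty proper subset $\beta$ of $[r]$ will mean contracting the indices $\beta$ of $Y$ with $|\beta|$ distinct indices of $V$. All other indices of $Y$ and $V$ remain free. The result has Euclidean norm at most $\|Y\|_\beta|V|$.

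Suppose that $\alpha\cap\beta\ne\emptyset$ and $\alpha\cup\beta\ne[r]$, which can always be achieved by replacing $\alpha$ by $\alpha^c$ if necessary. The entries of $Y^{(\alpha)}$ are
\[
\sum_{j}Y_{i_\alpha j_{\alpha^c}}\,Y_{j_\alpha j_{\alpha^c}}\,Y_{j_\alpha i_{\alpha^c}}\,.
\]
Taking the three factors in this order, we see:
\begin{equation}\label{eq:three}
\text{applying $Y^{(\alpha)}$ via $\beta$ is applying $Y$ three times, via $\alpha\cap\beta$, $\alpha^c$ and $\alpha\cup\beta$.}
\end{equation}

\begin{lemma}\label{lem:flow}
$\|\Pi_s(Y)\|\le Cs^{-1/2}$ for all $Y$ and all $s>0$.
\end{lemma}

\begin{proof}
The function $h(s)=\max_\beta\|Y_s\|_\beta/R_\beta$ is locally Lipschitz. Consider a point where it is positive and differentiable, and drop the argument $s$. Choose a maximizing $\beta$ and unit singular vectors $u,w$ of $Y_\beta$ for the singular value $R_\beta h$. Then
\[
R_\beta h'=-\sum_\alpha R_\alpha^{-2}\,u^\top(Y^{(\alpha)})_\beta\,w\,.
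\]
The summand with $\alpha=\beta$ is $R_\beta h^3$. If $\alpha\subseteq\beta$, then $(Y^{(\alpha)})_\beta=(Y_\alpha Y_\alpha^\top\otimes\I)Y_\beta$, so that the summand is nonnegative. By transposition the same holds whenever one of $\alpha,\alpha^c$ is contained in one of $\beta,\beta^c$.

In the remaining cases all four intersections of $\alpha,\alpha^c$ with $\beta,\beta^c$ are nonempty. The weights satisfy
\[
R_{\alpha\cap\beta}R_{\alpha\cup\beta}=2^{-2r|\alpha\setminus\beta||\beta\setminus\alpha|}R_\alpha R_\beta\le4^{-r}R_\alpha R_\beta\,.
\]
By \eqref{eq:three} the absolute value of the summand is at most
\[
R_\alpha^{-2}\,R_{\alpha\cap\beta}R_\alpha R_{\alpha\cup\beta}\,h^3\le4^{-r}R_\beta h^3\,.
\]
There are fewer than $2^r$ summands. Hence $h'\le-h^3/2$, which implies $h(s)\le s^{-1/2}$.
\end{proof}

The truncation may change the norm of a Gaussian tensor drastically. Yet it hardly affects the contraction with any fixed tensor.

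\begin{lemma}\label{lem:weak}
There is an $s_*>0$, depending only on $t$, such that the following holds for $0\le s\le s_*$. Let $T\in\B_{r+1}$ and $Y=T[G]$, and let $J$ be the derivative of $\Pi_s$ at $Y$.
\begin{enumerate}
\item[(a)] $|(Y-Y_s)[V]|_2\le Cs|V|$ for every nonrandom tensor $V$, contracted with any nonempty set of indices, including $[r]$.
\item[(b)] $|(\I-J)\,T'[G]|_2\le Cs|T'|$ for every tensor $T'$ of order $r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be a random tensor of order between $1$ and $r$ whose entries are affine functions of $G$, with $|V|_2=1$. Let $\nu_k(s)$ be the largest Euclidean norm obtainable by applying $Y_s$ successively $k$ times, starting from $V$. We first show
\begin{equation}\label{eq:nu}
|\nu_2(s)|_2+|\nu_3(s)|_2\le C\,,\qquad0\le s\le s_*\,.
\end{equation}

By the product rule, \eqref{eq:flow} and \eqref{eq:three},
\begin{equation}\label{eq:hier}
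\nu_k(s')\le\nu_k(s)+Ck\int_s^{s'}\nu_{k+2}(u)\,du\,,\qquad0\le s\le s'\,.
\end{equation}
Lemma~\ref{lem:flow}, used for the last two applications, gives $\nu_{k+2}(u)\le Cu^{-1}\nu_k(u)$. Thus Gronwall's inequality yields
\begin{equation}\label{eq:gronwall}
\nu_k(s')\le(s'/s)^{Ck}\,\nu_k(s)\,,\qquad0<s\le s'\,.
\end{equation}

At $s=0$ each application is a multiplication by a matrix $\sum_iG_iA_i$, where $\sum_iA_iA_i^\top\preceq\I$ and $\sum_iA_i^\top A_i\preceq\I$ because $\|T\|\le1$. Multiplication by $G_i$ equals $\partial_i+\partial_i^*$, where the adjoint refers to the normal distribution. On polynomials of degree at most $l$ the gradient has $L^2$-norm at most $\sqrt l$. For a vector $\Omega$ of such polynomials it follows that
\[
\Big|\sum_iA_i\partial_i\Omega\Big|_2\le\sqrt l\,|\Omega|_2
\quad\text{and}\quad
\Big|\sum_i\partial_i^*A_i\Omega\Big|_2\le\sqrt{l+1}\,|\Omega|_2\,.
\]
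Before the $l$-th application the tensor has degree at most $l$ and order at most $rl$. In particular, there are at most $2^r(rl)^r$ ways to perform this application. Bounding the maximum by a sum we get
\[
|\nu_k(0)|_2\le\Gamma_k:=((k+1)!)^{a}
\]
for some $a\ge1$ which depends only on $t$.

Put $s_k=k^{-2a-2}$. We claim that there is a $k_0$, depending only on $t$, such that for all $k\ge k_0$
\begin{equation}\label{eq:claim}
|\nu_k(s)|_2\le2\Gamma_k\,,\qquad0\le s\le s_k\,.
\end{equation}
We argue by downward induction. As $|Y_s|\le|Y|\le|G|$, we have $\nu_k(s)\le|G|^k|V|$. For fixed $n$ and $V$ the $L^2$-norm of this bound is at most $k^{k/2}e^{O(k)}$. Hence \eqref{eq:claim} holds for all $k$ beyond some threshold, which may depend on $n$ and $V$.

Now assume \eqref{eq:claim} for $k+2$. Since $(s_k/s_{k+2})^{k+2}\le C$, inequality \eqref{eq:gronwall} extends this to $|\nu_{k+2}(s)|_2\le C\Gamma_{k+2}$ for $s\le s_k$. For such $s$ we obtain from \eqref{eq:hier}
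\[
|\nu_k(s)|_2\le\Gamma_k+Cks_k\Gamma_{k+2}\le\Gamma_k\big(1+Ck^{-2a-1}(k+3)^{2a}\big)\,.
\]
This is at most $2\Gamma_k$ for $k\ge k_0$, where $k_0\ge3$ depends only on $t$. The claim is proved. With $s_*=s_{k_0+1}$, a bounded number of further applications of \eqref{eq:hier} gives \eqref{eq:nu}.

For a proper subset of indices, (a) now follows from
$|(Y-Y_s)[V]|\le C\int_0^s\nu_3(u)\,du$.

Let $V$ be of order $r$. Let $H_u\succeq0$ be the Hessian of $\mathcal{E}$ at $Y_u$, and let $J_{s,u}$ be the derivative of $\Pi_{s-u}$ at $Y_u$. The $J_{s,u}$ are contractions, and
\[
\I-J=\int_0^sJ_{s,u}H_u\,du\,,\qquad\I-J^\top=\int_0^sJ_{u,0}^\top H_u\,du\,.
\]
The derivative of $Y_\alpha Y_\alpha^\top Y_\alpha$ in direction $V$ is $V_\alpha Y_\alpha^\top Y_\alpha+Y_\alpha V_\alpha^\top Y_\alpha+Y_\alpha Y_\alpha^\top V_\alpha$. Each of these terms arises by applying $Y$ twice to $V$. Thus $|H_uV|\le C\nu_2(u)$, and by \eqref{eq:nu}
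\[
|(\I-J)V|_2+|(\I-J^\top)V|_2\le Cs\,.
\]
This contains (b), because $|T'[G]|_2=|T'|$. For nonrandom $V$ the function $\langle Y-Y_s,V\rangle$ is odd in $G$, and its gradient has norm at most $|(\I-J^\top)V|$. The Gaussian Poincar\'e inequality gives the remaining case of (a).
\end{proof}

\begin{lemma}\label{lem:lift}
There are $\varepsilon\in(0,1/4]$ and $\theta>0$, depending only on $t$, with the following property. Let $X$ be a random vector with $\E(X-G)(X-G)^\top\preceq2\varepsilon\I$, and let $2\le r<t$. Then there is a continuous map $F\colon\B_{r+1}\times\R^n\to\B_r$, odd in each argument and $1$-Lipschitz in the second, such that
\[
\Sym\E\big(X\otimes F(T,G)\big)=\theta T
\quad\text{and}\quad
|F(T,G)-F(T',G)|_2\le|T-T'|\,.
\]
\end{lemma}

\begin{proof}
Let $Y=T[G]$. Since $\E(G\otimes Y)=T$, we have
\[
D(T):=\E(X\otimes Y_s)-T=\E\big((X-G)\otimes Y_s\big)-\E\big(G\otimes(Y-Y_s)\big)\,.
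\]
If $\E ZZ^\top\preceq\sigma^2\I$, then $|\E(Z\otimes\Psi)|\le\sigma|\Psi|_2$ by Bessel's inequality. Testing each unfolding on the side which does not contain the index of $Z$, we also get
\[
\|\E(Z\otimes\Psi)\|\le\sigma\max|\Psi[V]|_2\,,
\]
where the maximum is over unit tensors $V$ and nonempty sets of indices of $\Psi$.

For proper subsets $|Y_s[V]|\le Cs^{-1/2}$ by Lemma~\ref{lem:flow}. For the full set $\langle Y_s,V\rangle$ is odd and $1$-Lipschitz in $G$, so that its $L^2$-norm is at most one. Together with Lemma~\ref{lem:weak}(a) this gives
\[
\|D(T)\|\le C\sqrt{\varepsilon/s}+Cs\,,\qquad 0<s\le s_*\,.
\]
The derivative of $D$ in direction $T'$ is
\[
\E\big((X-G)\otimes J\,T'[G]\big)-\E\big(G\otimes(\I-J)\,T'[G]\big)\,.
\]
By Lemma~\ref{lem:weak}(b) its Euclidean norm is at most $(\sqrt{2\varepsilon}+Cs)|T'|$. Choose first $s$ and then $\varepsilon$ so small that $\|D\|\le1/2$ on $\B_{r+1}$ and that $D$ is $1/2$-Lipschitz there.

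By the contraction principle the equation $\hat T=T/2-\Sym D(\hat T)$ has a unique solution $\hat T\in\B_{r+1}$ for every $T\in\B_{r+1}$. The map $T\mapsto\hat T$ is odd and $1$-Lipschitz. Then $F(T,g)=2\theta\,\Pi_s(\hat T[g])$ has the required properties, provided that $\theta\le1/2$ is so small that Lemma~\ref{lem:flow} ensures $\|F\|\le1$.
\end{proof}

From now on $\varepsilon$ is that of Lemma~\ref{lem:lift}, and $\mathcal{K}$ is the corresponding polytope of Lemma~\ref{lem:base}. The next lemma allows the $r$-th cumulant to be moved in any direction, while the lower ones stay fixed to first order.

\begin{lemma}\label{lem:family}
Let $0<\eta\le1/4$, let $\ell\ge\eta^{-2}$ be an integer, and let $2\le r\le t$. There is a continuous family of centered distributions $P_T^r$, $T\in\B_r$, on $(r-1)\sqrt\ell\,\mathcal{K}$ such that
\[
\kappa_k(P_T^r)=(r-1)\,\I\,1_{\{k=2\}}+\eta L_k^r(T)+\eta^2E_k^r(T)\,,\qquad2\le k\le t\,.
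\]
Here $L_k^r$ and $E_k^r$ are regular, $L_k^r$ is odd, $L_k^r=0$ for $k<r$, and $L_r^r(T)=c_rT$, where $c_r>0$ depends only on $r$ and $t$.
\end{lemma}

\begin{proof}
For $r=2$ take the sum of $\ell$ independent vectors with distribution $\pi_{4\eta T}$, divided by $\sqrt\ell$. Its covariance matrix is $\I+\eta T$ and its odd cumulants vanish. For even $k\ge4$ the cumulant of $\pi_{4\eta T}$ is multiplied by $\ell^{1-k/2}\le\eta^2$. Thus Lemma~\ref{lem:base}(a) gives the assertion.

To pass from $r$ to $r+1$, let $\zeta=(G^{(1)},\ldots,G^{(\ell)})$ consist of independent standard normal vectors, and put
\[
X=\ell^{-1/2}\sum_{i}\Phi(G^{(i)})\,,\qquad G=\ell^{-1/2}\sum_iG^{(i)}\,.
\]
Then $X$ is $2$-Lipschitz in $\zeta$, has distribution $P_0^2$, and satisfies the assumption of Lemma~\ref{lem:lift}. For $T\in\B_{r+1}$ write $F=F(T,G)$. Given $\zeta$, draw $X'$ from $P_F^r$, and let $P_T^{r+1}$ be the distribution of $X+X'$. It is centered and supported on $r\sqrt\ell\,\mathcal{K}$.

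The conditional cumulants of $X+X'$ given $\zeta$ are $\Psi_1=X$ and $\Psi_b=\kappa_b(P_F^r)$ for $b\ge2$. By the law of total cumulance \citep{Bri},
\[
\kappa_k(X+X')=\sum\kappa(\Psi_{|A_1|},\ldots,\Psi_{|A_q|})\,,
\]
where the sum is over the partitions $\{A_1,\ldots,A_q\}$ of $[k]$ and the indices are arranged accordingly. We insert the expansions of the $\Psi_b$.

The partition into singletons contributes $\kappa_k(P_0^2)$. The partition with one block contributes $(r-1)\I\,1_{\{k=2\}}+\eta^2\E E_k^r(F)$, because $L_k^r(F)$ is odd in $G$. In all other partitions nonrandom terms drop out, and we expand by multilinearity. The coefficient of the first power of $\eta$ is
\[
L_k^{r+1}(T)=\sum_{b=r}^{k-1}\binom kb\Sym\kappa\big(L_b^r(F),X,\ldots,X\big)\,,
\]
with $k-b$ copies of $X$. This is odd in $T$ and vanishes for $k\le r$. For $k=r+1$ it equals $(r+1)c_r\theta T$. All remaining terms carry a factor $\eta^2$.

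Each joint cumulant in this expansion is regular in $T$. Indeed, its arguments are copies of $X$ and regular functions of $F$. These are $C$-Lipschitz in $\zeta$, and the latter are bounded in $\|\cdot\|$. Hence Lemma~\ref{lem:cumulant}(b) bounds the norm of the cumulant. When $T$ is replaced by $T'$, each argument changes by at most $C|T-T'|$ in $|\cdot|_2$. Replacing the arguments one at a time, we obtain the Lipschitz bound from Lemma~\ref{lem:cumulant}(a). Regularity of $\E E_k^r(F)$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume $t\ge3$. Double all levels and add the coordinate vectors with level $2$. This preserves \eqref{eq:spectral}, since $e^{-3}+e^{-4}<1$. The $b_j$ now span $\R^n$, and it suffices to find the distribution on $C\mathcal{K}$.

For small $\eta,\omega>0$ let $\eta_r=\eta\omega^{t-r}$ and $\ell=\lceil\eta_2^{-2}\rceil$. Given $T_r\in\B_r$, $r=2,\ldots,t$, let $Z$ be the sum of independent vectors with distributions $P_{T_r}^r$, constructed with parameters $\eta_r$. With $b=t(t-1)/2$, Lemma~\ref{lem:family} gives
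\[
\kappa_k(Z)=b\,\I\,1_{\{k=2\}}+c_k\eta_kT_k+D_k\,,\qquad\|D_k\|\le C(\omega\eta_k+\eta^2)\,,
\]
for $2\le k\le t$. The $D_k$ are symmetric and depend continuously on $(T_2,\ldots,T_t)$. Choosing first $\omega$ and then $\eta$, both depending only on $t$, we achieve $\|D_k\|\le c_k\eta_k$ for all $k$.

By Brouwer's theorem the map $(T_k)_k\mapsto(-D_k/(c_k\eta_k))_k$ has a fixed point in $\B_2\times\cdots\times\B_t$. There $Z/\sqrt b$ has the cumulants, and hence the moments, of $N(0,\I)$ up to order $t$. It takes its values in $\sqrt{b\ell}\,\mathcal{K}$.
\end{proof}

For Theorem~\ref{thm:main} we use hypercontractivity: a polynomial $g$ of degree at most $t$ in independent standard normal variables, or in independent signs, satisfies $(\E|g|^q)^{1/q}\le(q-1)^{t/2}|g|_2$ for $q\ge2$ \citep[Chapters~9 and~11]{OD}. If $\E g=0$ and $|g|_2=1$, then the case $q=4$ and H\"older's inequality give
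\begin{equation}\label{eq:anti}
\E\max\{g,0\}\ge3^{-t}/2\qquad\text{and}\qquad\Pr(g>0)\ge9^{-t}/4\,.
\end{equation}
This conclusion uses only the moments of the underlying variables up to order $4t$. The following consequence is standard \citep[cf.][]{AH}.

\begin{lemma}\label{lem:remove}
Let $Z$ have standard normal moments up to order $4t$, and let $\Pr(Z\notin A)<9^{-t}/4$. Then $A$ carries a finitely supported distribution with standard normal moments up to order $t$.
\end{lemma}

\begin{proof}
Map $A$ to Euclidean space by the Hermite polynomials of degrees $1$ to $t$. If the convex hull of the image did not contain the origin, some nonzero centered polynomial of degree at most $t$ would be nonpositive on $A$. This contradicts \eqref{eq:anti}.
\end{proof}

\begin{lemma}\label{lem:round}
Let $q_1,\ldots,q_K\in[0,1/2]$ with $\sum_kq_k\le\gamma$. There is a random set $S$ with $|S|\le t(2\gamma+1)$ and $\Pr(S\supseteq U)=q_U:=\prod_{k\in U}q_k$ for all $|U|\le t$.
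\end{lemma}

\begin{proof}
The indices can be split into at most $2\gamma+1$ classes, in each of which the $q_k$ sum to at most one. We treat the classes independently. Within a class assign to each set $S$ with $|S|\le t$ the weight
\[
\sum_{U\supseteq S,\,|U|\le t}(-1)^{|U\setminus S|}q_U=q_S\sum_{i=0}^{t-|S|}(-1)^ie_i\,,
\]
where $e_i$ is the $i$-th elementary symmetric function of the remaining $q_k$ in the class. As $e_{i+1}\le e_1e_i\le e_i$, the weights are nonnegative. By M\"obius inversion the weights of the sets containing $U$ sum to $q_U$, also for $U=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may now depend on $t$ and $\delta$. Let $q=\lceil1/\delta\rceil$ and $t'=4\max\{t,q\}$. With $C_{t'}$ from Theorem~\ref{thm:gauss} put
\[
\vartheta=\frac1{2C_{t'}}\,,\qquad\rho=\frac{\vartheta^2}6\,,\qquad\gamma_*=\frac{64\cdot9^tq^2}{\rho^2}\,.
\]
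For $x\in[-1,1]^K$ let $w_k=\sqrt{1-x_k^2}$. We measure the distance from the vertices by
\[
\varphi_0(x)=\sum_kw_k\qquad\text{and}\qquad\varphi_j(x)=\sum_ka_{jk}^2w_k\,,\quad j=1,\ldots,m\,.
\]
Let $\mathcal{J}=\{j;\ \sigma_j<\sqrt K\}$. For $l\ge0$ define $\gamma_{0,l}=(1-\rho)^lK$ and
\[
\gamma_{j,l}=\begin{cases}\max\{(1-\rho)^l\sigma_j^2,\ \gamma_*m^\delta\},&j\in\mathcal{J},\\(1-\rho)^l\sigma_j^2,&j\in\{1,\ldots,m\}\setminus\mathcal{J}.\end{cases}
\]
We construct a walk which starts at $x=0$ and always satisfies $\varphi_j(x)\le\gamma_{j,l}$ after $l$ steps, $j=0,\ldots,m$. This is true for $l=0$. Since $\varphi_j\le\varphi_0$, it has to be maintained only for $j\in\mathcal{J}\cup\{0\}$. The walk stops as soon as $\gamma_{0,l}<\gamma_*$, which happens after at most $C\log(eK)$ steps.

Suppose that $x$ has been reached after $l$ steps and that $\gamma_{0,l}\ge\gamma_*$. The vectors
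\[
b_j=\gamma_{j,l}^{-1/2}\,(w_k^2a_{jk})_{k=1,\ldots,K}
\]
have norm at most one. As $e^{-l}/\gamma_{j,l}\le\sigma_j^{-2}$ and $w_k\le1$, they satisfy \eqref{eq:spectral} with levels $(\lambda_j^2+l)^{1/2}$. Let $Z$ be given by Theorem~\ref{thm:gauss} for the order $t'$. Put $y=\vartheta Z$ and
\[
x_k'=x_k+w_k^2y_k\,.
\]
Then $|y_k|\le1/2$, hence $x'\in[-1,1]^K$, and
\begin{equation}\label{eq:step}
|a_j^\top(x'-x)|\le\lambda_j\sqrt{(l+1)\gamma_{j,l}}\,.
\end{equation}
Moreover,
\[
w_k'=w_k\sqrt{(1-x_ky_k)^2-y_k^2}\le w_k(1-x_ky_k-y_k^2/3)\,.
\]
Fix $j\in\mathcal{J}\cup\{0\}$, and denote the summands of $\varphi_j(x)$ by $u_k\in[0,1]$. It follows that
\[
\varphi_j(x')\le(1-2\rho)\varphi_j(x)-g_j\,,\quad\text{where}\quad
g_j=\sum_ku_k\big(x_ky_k+(y_k^2-\vartheta^2)/3\big)\,.
\]
This is a centered quadratic polynomial in $Z$ with variance at most $\sum_ku_k^2\le\gamma_{j,l}$. Since $t'\ge4q$, hypercontractivity and Markov's inequality give
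\[
\Pr(|g_j|>\rho\gamma_{j,l})\le\Big(\frac{4q^2}{\rho^2\gamma_{j,l}}\Big)^q\,.
\]
The right-hand side is at most $9^{-t}/16$ for $j=0$ and at most $9^{-t}/(16m)$ for $j\in\mathcal{J}$. By Lemma~\ref{lem:remove} we may replace $Z$ by a finitely supported vector in the same polytope, which has normal moments up to order $t$ and always satisfies $|g_j|\le\rho\gamma_{j,l}$ for all these $j$. We perform the step with this vector. Then $\varphi_j(x')\le(1-\rho)\gamma_{j,l}\le\gamma_{j,l+1}$, as required. Furthermore $\E(x_U'\mid x)=x_U$ for $|U|\le t$.

The final point $x$ of the walk thus satisfies $\E x_U=0$ for $1\le|U|\le t$. Summation of \eqref{eq:step} gives
\[
|a_j^\top x|\le C\lambda_j\sigma_j+C\lambda_jm^{\delta/2}(\log(eK))^{3/2}\,1_{\{j\in\mathcal{J}\}}\le C\lambda_j\sigma_j\,,
\]
because $\sigma_j\ge(mK)^\delta$ for $j\in\mathcal{J}$ by \eqref{eq:size}.

It remains to round $x$. The numbers $q_k=(1-|x_k|)/2\le w_k$ sum to at most $\gamma_*$. Move to a nearest vertex, and change the signs on the random set $S$ of Lemma~\ref{lem:round}. This preserves the conditional expectation of $x_U$ for $|U|\le t$. Each score changes by at most $2\gamma_*+2|S|\le C$. As $\lambda_j\sigma_j\ge1$, the distribution of the resulting vertex is the desired design.
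\end{proof}

In the last proof rounding errors are repaired by alternating sums over small subcubes, a classical device which also appears in \citet{KLP}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $p=p_t$. Let $A$ be the support of a design of strength $4t$ given by Theorem~\ref{thm:main}, and let $\phi(x)=(x_U)_{1\le|U|\le t}$. By \eqref{eq:anti} every linear functional of norm one attains a value of at least $3^{-t}/2$ on $\phi(A)$. Hence the convex hull of $\phi(A)$ contains the centered ball of this radius.

Fix $x^\emptyset\in A$, and let $x^S$ arise from it by changing the signs on $S$. For $|S|\le t$ this changes each score by at most $2t$. Thus all these points lie in $\mathcal{X}$ once the constant is enlarged. For each pair $S\subseteq U$ with $|U|\le t$ reserve $p$ runs at $x^S$. This gives $N_0\le2^tp^2$ runs, and the sum $\phi_0$ of their vectors $\phi$ has norm at most $N_0\sqrt p$.

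By assumption $N-N_0\ge2\cdot3^tN_0\sqrt p$. Therefore $-\phi_0/(N-N_0)$ is a convex combination of at most $p$ points of $\phi(A)$. Multiply its weights by $N-N_0$ and add the reserved runs. We obtain real multiplicities with total $N$ and strength $t$. Round them down.

For $|U|\le t$ the number of runs which differ from $x^\emptyset$ in all coordinates of $U$ now falls short of the required integer $N2^{-|U|}$ by an integer $n_U\in[0,p]$. For every pair $S\subseteq U$ add $(-1)^{|U\setminus S|}n_U$ runs at $x^S$. The reserve keeps all multiplicities nonnegative. The changes belonging to $U$ raise the count for $U$ by $n_U$ and leave all other counts unchanged. Hence all counts are now correct, including the total number of runs, which corresponds to $U=\emptyset$. These counts determine the moments up to order $t$, so that the array has strength $t$.
\end{proof}

\end{document}
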